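\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Training invariances and the low-rank phenomenon:\\ a short proof without paths or stable signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow conserves certain differences of Gram matrices between adjacent layers of a neural network. Le and Jegelka (2022) established this for the active neurons of ReLU networks with fully-connected, convolutional and residual layers, and deduced a low-rank bias for linear layers at the end of the network. Their proof unrolls the network into a tree and assumes that no weight changes sign. We give a short proof that compares two perturbations of the weights. It needs no assumption on signs and, from nonsmooth analysis, only the definition of the Clarke subdifferential. The low-rank theorem then follows by counting ranks, in a stronger form: all but an explicit number of singular values stay bounded, and a residual block costs a factor $2$ instead of $8$. We also show by example that the original statement needs a correction for ReLUs whose preactivation is exactly zero.
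\end{abstract}

\section{Introduction}

Much of what is known about the trajectories of deep linear networks comes from one fact: if $A$ and $B$ are consecutive weight matrices, then $B^\top B-AA^\top$ is constant under gradient flow \citep{arora,du}. For example, \citet{ji} use it to show that the layers of a linear classifier, once normalized, approach rank one and align.

\citet{le} extended both results to nonlinear architectures. Their main theorem gives the invariance on submatrices of active neurons, for seven kinds of adjacent matrices in an arbitrary feedforward network. Their second theorem, a consequence of the first, bounds $\|W\|_F^2/\|W\|_2^2$ for linear layers $W$ at the end of such a network.

The difficulty is that the risk is not smooth. To differentiate it, Le and Jegelka unroll the network into a tree, move the magnitudes of all weights to the leaves, and freeze the tree by assuming that the signs of the weights are constant. They then apply Clarke's chain rule, prove a symmetry of its coefficients, and double count paths. Shared weights need a further version of the count.

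We replace these steps by one observation. Suppose that the activations of two neurons $u$ and $v$ in a layer have the same slope on the training data. Then there are two ways to add a small multiple of the signal of $v$ to the signal of $u$:
\begin{center}
\emph{add $\eps$ times the incoming weights of $v$ to those of $u$, or\\
add $\eps$ times the outgoing weights of $u$ to those of $v$.}
\end{center}
The next layer receives the same input either way. So two directional derivatives of the risk agree, and this gives the invariance. The rest of the network is never differentiated.

The paper has three contributions.
\begin{itemize}[leftmargin=12pt]
\item We turn the observation into an identity for every Clarke subgradient (Lemma~\ref{lem:exchange}).
\item We deduce all seven invariances at once, without stable signs (Theorem~\ref{thm:main}). We also show that a ReLU with zero preactivation cannot in general be counted as active (Lemma~\ref{lem:kink}).
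\item We obtain the low-rank theorem, with better constants, from the subadditivity of rank (Theorem~\ref{thm:rank}).
\end{itemize}
Complete proofs are in the appendices. Beyond elementary calculus and linear algebra, they use two textbook facts on singular values, and only for Theorem~\ref{thm:rank}.

\subsection{Related works}

\citet{du} prove the diagonal invariances of fully-connected ReLU networks, and the full matrix invariance across a linear activation. They use backpropagation and a chain rule for tame functions.

The shortest earlier proofs we know of for those two cases differentiate a symmetry $(A,B)\mapsto(GA,BG^{-1})$ of the risk \citep{arjevani,kunin,gluch,zhao}. Our argument comes from this idea, and in those two cases it is essentially that argument with $G^{-1}$ moved to the other side. \citet{nguyen} treat locally defined symmetries of smooth losses. The closest work is \citet{josz}, who shows that subgradients of a function invariant under a Lie group are orthogonal to the orbits, and obtains conservation laws for Clarke flows. Passing the diagonal identity to limits of gradients also appears, for a single neuron, in \citet[Lemma A.8]{memana}. These results do not directly give the off-diagonal entries for ReLUs. Mixing two ReLUs is not a symmetry of the risk, and near a common kink it is not even a local one. Lemma~\ref{lem:exchange} does not require an exact symmetry.

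Another line of work asks for complete lists of conservation laws \citep{marcotte23,marcotte25}. The list of \citet{yi} for deep ReLU networks includes the laws between always active units, tested on inputs at which no hidden preactivation vanishes.

That exactly balanced layers share their nonzero singular values is standard \citep{arora}, and \citet{le} use it to motivate their low-rank theorem. Their proof, following \citet{ji}, tracks operator norms instead, and adds an inequality between tensor unfoldings. We show that the rank argument itself works for every initialization and all three types of layer. Our last step, from rank one to alignment, is that of \citet{ji}.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[P\ Q]$ and $[P;Q]$ for horizontal and vertical concatenation, and $s_1(W)\ge s_2(W)\ge\cdots$ for the singular values of $W$, padded with zeros.

\textbf{Networks and gradient flow.} Let $\nu(x;w)$ be a scalar-valued feedforward network. Every activation is positively $1$-homogeneous, that is, linear on each of the two half-lines. Different neurons may have different activations. The risk is $\cR(w)=\frac1n\sum_{i=1}^n\ell(y_i\nu(x_i;w))$. We take $\ell$ to be locally Lipschitz, as the use of Clarke's calculus in \citet{le} presupposes. We do not need it to be differentiable.

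The \emph{Clarke subdifferential} $\partial\cR(\bar w)$ is the convex hull of all limits of $\nabla\cR(w)$ along sequences of points of differentiability $w\to\bar w$ \citep{clarke}. A \emph{gradient flow} is a locally absolutely continuous curve with $\dot w(t)\in-\partial\cR(w(t))$ for a.e.\ $t$.

\textbf{Layers.} A fully-connected layer computes $\sigma(Wx)$. A residual block computes $\sigma(U\sigma(Yx)+Zx)$, where $Z$ is the identity, a trainable diagonal matrix, or an unconstrained trainable matrix. In the last case we call the block \emph{free} (ResNetFree in \citealp{le}). A convolution with $a$ input channels, kernel size $b$ and $c$ output channels has weights $T_1,\dots,T_b\in\R^{c\times a}$. At position $p$ it computes $\sigma(\sum_{i}T_ix_{p,i})$, where $x_{p,1},\dots,x_{p,b}\in\R^a$ are the inputs in the window at $p$. Stride and padding are arbitrary.

The weights of a layer form an \emph{output matrix}, with one row per output neuron or channel, and an \emph{input matrix}, with one column per input neuron or channel:
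\begin{center}
\begin{tabular}{l|ccc}
 & fully-connected & free block & convolution\\ \hline
output matrix & $W$ & $[U\ Z]$ & $[T_1\ \cdots\ T_b]$\\
input matrix & $W$ & $[Y;Z]$ & $[T_1;\dots;T_b]$
\end{tabular}
\end{center}
If a fully-connected layer or free block follows a convolution with $l$ output positions, we cut the input matrix in the table into $l$ column blocks, one per position, and stack them. Its columns are then indexed by channels. Distinct layers have distinct weights. Two layers are \emph{consecutive} if the output of the first is the input of the second and is used nowhere else.

\section{Structural lemma: exchanging incoming and outgoing weights}

The proof uses a single property of the architecture.

\begin{definition}[Junction]\label{def:junction}
Split the trainable parameters as $w=(A,B,\theta)$, with $A$ and $B$ matrices. The pair $(A,B)$ is a \emph{junction} if
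\begin{equation}\label{eq:junction}
\cR(w)=F\big(B\,\sigma(AX(\theta)),\ \theta\big)
\end{equation}
for a continuous matrix-valued function $X$ and a locally Lipschitz function $F$. Here $\sigma$ applies a positively $1$-homogeneous function $\sigma_{uk}$ to the entry $z_{uk}$ of $AX(\theta)$.
\end{definition}

The index $u$ is a neuron or channel. The index $k$ is a training example or, for a convolution, an example together with a position. Let $\alpha_u$ be row $u$ of $A$ and $\beta_u$ column $u$ of $B$. These are the incoming and outgoing weights of $u$.

\begin{definition}[Matched and active neurons]\label{def:matched}
Two indices $u,v$ are \emph{matched} at $w$ if, for each $k$,
\begin{enumerate}[label=(\alph*),nosep]
\item the derivatives $\sigma_{uk}'(z_{uk})$ and $\sigma_{vk}'(z_{vk})$ exist and are equal, or
\item $z_{uk}=z_{vk}=0$.
\end{enumerate}
An index $u$ is \emph{active} if, for each $k$, either $\sigma_{uk}$ is the identity, or it is the ReLU and $z_{uk}>0$.
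\end{definition}

Any two active neurons are matched. So are two ReLUs whose preactivations have the same sign in $\{-,0,+\}$ on every example. Every neuron is matched with itself.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $(A,B)$ be a junction and let $u,v$ be matched at $\bar w$. For every $g\in\partial\cR(\bar w)$, the components of $g$ corresponding to $\alpha_u$ and $\beta_v$ satisfy
\begin{equation}\label{eq:exchange}
\ip{g_{\alpha_u}}{\bar\alpha_v}=\ip{g_{\beta_v}}{\bar\beta_u}.
\end{equation}
\end{lemma}

\paragraph{Proof sketch.} The two sides are the derivatives along the two perturbations in the introduction. In case (a), the perturbations have exactly the same effect near $\bar w$. In case (b), their effects differ by $O(\eps|z_{vk}|)$, and $z_{vk}\to0$ as we approach $\bar w$. See Appendix~\ref{app:exchange}.

\section{Main theorem: training invariances}

\subsection{Invariance for matched neurons}

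\begin{theorem}[Matrix-wise invariances]\label{thm:main}
Let $(A,B)$ be a junction. Along any gradient flow, for a.e.\ $t$ and all $u,v$ matched at $w(t)$,
\begin{equation}\label{eq:main}
\frac{\D}{\D t}\big[B^\top B-AA^\top\big]_{uv}=0.
\end{equation}
In particular, the derivative vanishes on the submatrix of active neurons, and $B^\top B-AA^\top$ is constant if $\sigma$ is the identity. In any feedforward network, the following are junctions.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item The output matrix $A$ of a layer and the input matrix $B$ of a consecutive layer, where either both layers are convolutions, or the first is of any type in the table and the second is fully-connected or a free block.
\item The pair $(Y,U)$ inside a residual block of any of the three kinds.
\end{enumerate}
\end{theorem}

\paragraph{Comparison to \citet{le}.} Part (ii) is item 3 of their Theorem 1, and part (i) gives the other six items. Their item 6 prints $[U\ Z]$ for a block that follows a convolution. The weights that read the convolution are $[Y;Z]$, as in their items 4 and 7, and we use those. Integrating \eqref{eq:main} gives the vertex-wise and pairwise invariances of their Lemma 2 at these junctions. The stable sign assumption is not needed for any of this.

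\paragraph{Proof sketch of Theorem \ref{thm:main}.} Apply Lemma~\ref{lem:exchange} with $g=-\dot w$ to $(u,v)$ and to $(v,u)$, and add. The form \eqref{eq:junction} can be read off from the definitions of the layers. See Appendix~\ref{app:main}.

\subsection{Noninvariance at a kink}

Le and Jegelka derive their theorem from the hypothesis that two preactivations have the same sign on each example. Theorem~\ref{thm:main} covers this, including common zeros. Their definition of an active ReLU, however, asks only for a nonnegative preactivation, which would allow a zero to be paired with a positive value. This makes no difference if such pairings occur only at a null set of times. Otherwise the statement can fail.

\begin{lemma}[Zero does not count as positive]\label{lem:kink}
There is a gradient flow of a two-layer ReLU network with exponential loss along which no weight vanishes or changes sign, all hidden preactivations are nonnegative, and \eqref{eq:main} fails for an off-diagonal entry at every time.
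\end{lemma}

The example, in Appendix~\ref{app:main}, has two hidden neurons and one data point.

\section{Consequences: low rank by counting}

Let $\nu$ consist of an arbitrary feedforward network followed by consecutive layers $1,\dots,L$ whose activations are all the identity. Layers $1,\dots,K$ are convolutions with dimensions $(a_k,b_k,c_k)$, where $0\le K<L$, and the last of them has $l$ output positions. The others are fully-connected layers or free blocks, and layer $L$ is fully-connected with scalar output. Let $A_j$ and $B_j$ be the output and input matrices of layer $j$, and let $N_j$ be the number of free blocks after it. Put
\[
r_j=2^{N_j}\quad(j>K),\qquad\qquad
r_j=2^{N_j}\,l\prod_{j<k\le K}\min(a_k,b_k)\quad(j\le K).
\]

\begin{theorem}[Low rank up to a bounded error]\label{thm:rank}
There is a constant $D$, depending only on the architecture and $w(0)$, such that along any gradient flow, for all $t$ and $j$,
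\begin{equation}\label{eq:tail}
\sum_{i>r_j}s_i(A_j)^2\le D,\qquad\text{and hence}\qquad
\frac{1}{r_j}\|A_j\|_F^2-\|A_j\|_2^2\le D.
\end{equation}
If $\|A_j\|_F\to\infty$ for one $j$, then this holds for all $j$, and
\begin{equation}\label{eq:ratio}
\frac{1}{\min(\rank A_j,\ r_j)}-o(1)\le\frac{\|A_j\|_2^2}{\|A_j\|_F^2}\le1.
\end{equation}
In that case, let $\bu_j,\bv_j$ be the leading left and right singular vectors of $A_j$. For $j>K$ with $N_j=0$,
\begin{equation}\label{eq:align}
\Big\|\frac{A_j}{\|A_j\|_F}-\bu_j\bv_j^\top\Big\|_F\to0,
\qquad\text{and}\qquad |\ip{\bv_{j+1}}{\bu_j}|\to1\quad\text{if }j<L.
\end{equation}
\end{theorem}

\paragraph{Significance.} Theorem 2 of \citet{le} consists of the second inequality in \eqref{eq:tail}, \eqref{eq:ratio} and \eqref{eq:align}, under stable signs and with a larger constant in place of $r_j$. Their constant has $8^{N_j}$ for our $2^{N_j}$, and the larger dimension of $A_{K+1}$ for our $l$.\footnote{Their formula writes $M$ where the number $K$ of convolutions is meant. We also take the matrix of a convolution to have rows indexed by output channels. Remark~\ref{rem:flatten} treats the other flattening and shows that their constant does not hold for it.} Since $A_{K+1}$ has at least $lc_K$ columns, Theorem~\ref{thm:rank} implies it. The first inequality in \eqref{eq:tail} says more than a bound on a ratio of norms: when the norms diverge, every limit point of $A_j/\|A_j\|_F$ has rank at most $r_j$.

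\paragraph{Proof sketch of Theorem \ref{thm:rank}.} Count the singular values that the invariances allow to be unbounded. The count is at most one for the last layer, is equal on the two sides of a linear junction, and is subadditive over blocks. See Appendix~\ref{app:rank}.

\section{Concluding remarks and future directions}

The invariances hold because two perturbations of adjacent weights have the same effect on the next layer. The low-rank bounds then follow by counting blocks.

The invariances of the linear layers cannot by themselves improve the factor $2$ per block. To see this, take $U=\lambda I_r$, $Y=\lambda[I_r\ 0]$ and $Z=\lambda[0\ I_r]$. Then $U^\top U=YY^\top$, the output matrix has Gram matrix $2\lambda^2I_r$, and the input matrix has Gram matrix $\lambda^2I_{2r}$. Such blocks can be chained, at any scale, with all Gram differences zero. We do not know whether gradient flow ever attains this exponential growth of rank with depth.

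\begin{thebibliography}{99}
\small
\bibitem[Arjevani and Field(2019)]{arjevani} Y.~Arjevani and M.~Field. On the principle of least symmetry breaking in shallow ReLU models. arXiv:1912.11939, 2019.
\bibitem[Arora et~al.(2018)]{arora} S.~Arora, N.~Cohen and E.~Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem[Clarke(1983)]{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem[Du et~al.(2018)]{du} S.~S. Du, W.~Hu and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[G{\l}uch and Urbanke(2021)]{gluch} G.~G{\l}uch and R.~Urbanke. Noether: the more things change, the more stay the same. arXiv:2104.05508, 2021.
\bibitem[Horn and Johnson(2013)]{horn} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2013.
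\bibitem[Ji and Telgarsky(2019)]{ji} Z.~Ji and M.~Telgarsky. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019.
\bibitem[Josz(2025)]{josz} C.~Josz. Subdifferentiation with symmetry. arXiv:2509.11422, 2025.
\bibitem[Kunin et~al.(2021)]{kunin} D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~L.~K. Yamins and H.~Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}, 2021.
\bibitem[Le and Jegelka(2022)]{le} T.~Le and S.~Jegelka. Training invariances and the low-rank phenomenon: beyond linear networks. \emph{ICLR}, 2022. arXiv:2201.11968.
\bibitem[Marcotte et~al.(2023)]{marcotte23} S.~Marcotte, R.~Gribonval and G.~Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. \emph{NeurIPS}, 2023.
\bibitem[Marcotte et~al.(2025)]{marcotte25} S.~Marcotte, R.~Gribonval and G.~Peyr\'e. Transformative or conservative? Conservation laws for ResNets and Transformers. \emph{ICML}, 2025.
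\bibitem[Memana(2026)]{memana} G.~N. Memana. A counterexample to Fourier alignment in single-neuron modular addition. arXiv:2608.04451, 2026.
\bibitem[Nguyen and Mont\'ufar(2026)]{nguyen} K.~Nguyen and G.~Mont\'ufar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
\bibitem[Yi and You(2026)]{yi} J.~Yi and L.~You. Lost in discretization: which conservation laws survive gradient steps? arXiv:2612.47272, 2026.
\bibitem[Zhao et~al.(2023)]{zhao} B.~Zhao, I.~Ganev, R.~Walters, R.~Yu and N.~Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:exchange}}\label{app:exchange}

\begin{proof}
Take $w$ near $\bar w$ and $\eps>0$ small. Obtain $w'$ from $w$ by adding $\eps\alpha_v$ to $\alpha_u$, and obtain $w''$ from $w$ by adding $\eps\beta_u$ to $\beta_v$. Column $k$ of $B\sigma(AX)$ is $\sum_j\beta_j\sigma_{jk}(z_{jk})$, so its values at $w'$ and $w''$ differ by $\delta_k\beta_u$, where
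\[
\delta_k=\sigma_{uk}(z_{uk}+\eps z_{vk})-\sigma_{uk}(z_{uk})-\eps\,\sigma_{vk}(z_{vk}).
\]
In case (a), $\sigma_{uk}$ near $\bar z_{uk}$ and $\sigma_{vk}$ near $\bar z_{vk}$ are the same linear function, so $\delta_k=0$. In case (b), $\bar z_{vk}=0$, and $\delta_k=O(\eps|z_{vk}|)$ because the activations are Lipschitz and vanish at $0$. Since $F$ is locally Lipschitz, there is a constant $C$, independent of $w$ and $\eps$, with
\[
|\cR(w')-\cR(w'')|\le C\eps\max_k|z_{vk}-\bar z_{vk}|.
\]
If $\cR$ is differentiable at $w$, divide by $\eps$ and let $\eps\to0$ to get
\[
\big|\ip{\nabla_{\alpha_u}\cR(w)}{\alpha_v}-\ip{\nabla_{\beta_v}\cR(w)}{\beta_u}\big|\le C\max_k|z_{vk}-\bar z_{vk}|.
\]
The right side tends to $0$ as $w\to\bar w$. So \eqref{eq:exchange} holds for every limit $g$ of gradients and, being linear in $g$, on their convex hull.
\end{proof}

For two active neurons only case (a) is needed, and $\cR(w')=\cR(w'')$ exactly. The proof then uses nothing about the loss except that $\partial\cR$ is defined.

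\section{Proof of training invariances}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
At any time with $-\dot w\in\partial\cR(w)$, Lemma~\ref{lem:exchange} applied to $(u,v)$ and $(v,u)$ gives
\[
\frac{\D}{\D t}\ip{\alpha_u}{\alpha_v}
=\ip{\dot\alpha_u}{\alpha_v}+\ip{\dot\alpha_v}{\alpha_u}
=\ip{\dot\beta_v}{\beta_u}+\ip{\dot\beta_u}{\beta_v}
=\frac{\D}{\D t}\ip{\beta_u}{\beta_v}.
\]
This is \eqref{eq:main}. If $\sigma$ is the identity, all pairs are always matched, so the locally absolutely continuous function $B^\top B-AA^\top$ is constant.

It remains to check \eqref{eq:junction}. In (i), the outputs of the first layer on the training set form the matrix $H=\sigma(AX)$. The columns of $X$ are the vectors $x$, $[\sigma(Yx);x]$ or $[x_{p,1};\dots;x_{p,b}]$, according to the type of the layer, where $x$ ranges over its inputs and $p$ over positions. They involve neither $A$ nor $B$. The second layer uses $B$ and $H$ only through $BH$. Indeed, after a convolution, each weighted sum it takes over its input is a sum of entries of $BH$. Otherwise it reads $BH=WH$ or $BH=[YH;ZH]$ directly. In (ii), let $X$ hold the inputs of the block. The block outputs $\sigma(U\sigma(YX)+ZX)$, and $ZX$ depends only on $\theta$. In both cases, the remaining layers and the loss compose to a locally Lipschitz function $F$ of $B\sigma(AX)$ and $\theta$.
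\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kink}]
Let $\nu(x)=\sum_{u=1}^2\beta_u\max(\ip{\alpha_u}{x},0)$, with the single example $x=(1,-1)/\sqrt2$, $y=1$. Let $\dot\tau=\tau e^{-\tau^2}$ with $\tau(0)=1$, and consider the curve
\[
\alpha_1=(1,1),\qquad\beta_1=-1,\qquad\alpha_2=\tau x,\qquad\beta_2=\tau.
\]
No weight vanishes, and the preactivations are $0$ and $\tau\ge1$. The curve lies on the boundary of the open set $\{\ip{\alpha_1}{x}<0<\ip{\alpha_2}{x}\}$, on which $\cR=\exp(-\beta_2\ip{\alpha_2}{x})$. Its velocity is the limit of $-\nabla\cR$ from this set, so it is a gradient flow. But $\beta_1\beta_2-\ip{\alpha_1}{\alpha_2}=-\tau$ has negative derivative at every time.
\end{proof}

\section{Proof of Theorem \ref{thm:rank}}\label{app:rank}

We use two standard facts \citep{horn}. By Weyl's inequality, $|s_i(A)^2-s_i(B)^2|\le\|B^\top B-AA^\top\|_2$ for all $i$. By the Eckart--Young theorem, $\sum_{i>r}s_i(W)^2$ is the squared Frobenius distance from $W$ to the matrices of rank at most $r$.

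\begin{proof}
Consider the junctions $(A_j,B_{j+1})$ for $j<L$, and $(Y,U)$ inside each block among the $L$ layers. Let $\cS$ be the set of parameters at which each of them has the same Gram difference as at $w(0)$. By Theorem~\ref{thm:main}, the flow stays in $\cS$. Since $\cS$ depends only on the architecture and $w(0)$, so does any supremum over $\cS$.

\emph{Counting.} For a matrix $W$ of weights, let $\rho(W)$ be the number of indices $i$ for which $s_i(W)$ is unbounded on $\cS$. By Weyl's inequality,
\[
\rho(A_j)=\rho(B_{j+1})\qquad\text{and}\qquad\rho(Y)=\rho(U).
\]
By Eckart--Young, $\rho(W)\le r$ exactly when, on $\cS$, $W$ is a matrix of rank at most $r$ plus a uniformly bounded error. So $\rho$ inherits three properties of rank: it is at most either dimension, it does not increase on passing to a submatrix, and it is subadditive under concatenation. For the input matrices in the table of Section~\ref{sec:prelim}, this gives
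\begin{align*}
\text{fully-connected:}&&\rho(W)&=\rho(A_k),\\
\text{free block:}&&\rho([Y;Z])&\le\rho(Y)+\rho(Z)=\rho(U)+\rho(Z)\le2\rho(A_k),\\
\text{convolution:}&&\rho([T_1;\dots;T_{b_k}])&\le\min\big(a_k,\ b_k\,\rho(A_k)\big)\le\min(a_k,b_k)\,\rho(A_k).
\end{align*}
If $K\ge1$, restacking $l$ blocks to form $B_{K+1}$ costs a further factor of at most $l$. Since $A_L$ is a row vector, $\rho(A_L)\le1$, and backward induction gives $\rho(A_j)\le r_j$. This is the first inequality in \eqref{eq:tail}. It implies $\|A_j\|_F^2\le r_j\|A_j\|_2^2+D$, and hence the second.

\emph{Limits.} Taking traces of the Gram differences shows that $\|A_j\|_F^2-\|B_{j+1}\|_F^2$ and $\|Y\|_F^2-\|U\|_F^2$ are constant. Moreover, $\|B_k\|_F^2-\|A_k\|_F^2$ equals $\|Y\|_F^2-\|U\|_F^2$ for a block and is zero otherwise. So the numbers $\|A_j\|_F^2$ differ by constants. If one diverges, all do, and their ratios tend to $1$. Dividing the second inequality in \eqref{eq:tail} by $\|A_j\|_F^2$, and using $\|A_j\|_F^2\le\rank(A_j)\|A_j\|_2^2$, gives \eqref{eq:ratio}.

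Finally, let $j>K$ and $N_j=0$, so that $r_j=1$. By \eqref{eq:ratio},
\[
\Big\|\frac{A_j}{\|A_j\|_F}-\bu_j\bv_j^\top\Big\|_F^2=2-2\,\frac{\|A_j\|_2}{\|A_j\|_F}\to0.
\]
If $j<L$, the same holds for $A_{j+1}=B_{j+1}$. Dividing the constant matrix $A_{j+1}^\top A_{j+1}-A_jA_j^\top$ by $\|A_j\|_F^2$ then shows that $\bv_{j+1}\bv_{j+1}^\top-\bu_j\bu_j^\top\to0$. The squared Frobenius norm of this matrix is $2-2\ip{\bv_{j+1}}{\bu_j}^2$, which proves \eqref{eq:align}.
\end{proof}

\begin{remark}[The other flattening]\label{rem:flatten}
\upshape For a convolution, the proof also gives \eqref{eq:tail} for $B_j$, with $\min(a_j,b_j)\,r_j$ in place of $r_j$. The extra factor cannot be dropped. Take one convolution with $a=b=2$ and $c=l=1$, followed by a scalar weight $f$, so that $\nu(x)=f\ip{B_1}{x}$ for $x\in\R^{2\times2}$. Both $r_1$ and the constant of \citet{le} equal $1$. Train on $x=I/\sqrt2$, $y=1$ with exponential loss, starting with all weights equal to $1$. Then $B_1=B_1(0)+\tau I$, where $\dot\tau=fe^{-\nu}/\sqrt2$ and $f\ge1$. If $\tau$ were bounded, then $f$ would be too, since $f^2-\|B_1\|_F^2$ is constant. Then $\dot\tau$ would stay above a positive constant, a contradiction. So both singular values of $B_1$, namely $\tau+2$ and $\tau$, diverge.
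\end{remark}

\end{document}
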